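# Online Learning against One's Own Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Several adaptive online algorithms bound their regret by a bias term, the distance from the comparator to the algorithm's own average iterate, plus a variance term, the spread of the iterates around that average. We determine what it costs to drop the variance term. The answer is governed by *self-regret*, the regret against one's own average. We give an algorithm with regret at most $60/\epsilon+\epsilon T\|u-\overline w_T\|$ for all $T$ and $u$, and show that no bound without a variance term improves on this family by more than a constant factor. Algorithms whose average regret tends to zero, however slowly, are far more constrained. Their self-regret cannot be $o(\sqrt T)$, and self-regret $O(T^\beta)$ forces regret $O(T^{2\beta/(1+\beta)})$ against *every* comparator. This exponent is sharp. An integral test decides which self-regret bounds force any rate at all, and the borderline is $T/\log^2T$.

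## 1 Removing the Variance Term from Self-Centered Bounds

In online convex optimization, an algorithm picks a point $w_t$ in a convex set $W$ on each round and is then shown a convex loss $\ell_t$. Its regret against $u\in W$, and its overall regret, are

$$R_T(u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u),\qquad R_T=\sup_{u\in W}R_T(u).$$

For a center $c$ fixed in advance, parameter-free algorithms guarantee $R_T(u)\le\tilde O(1+\sqrt T\|u-c\|)$ [1]. Cutkosky and Boahen [2] proposed moving the center to an average $\overline w_T$ of the algorithm's own iterates. Their algorithm FREEREXMOMENTUM satisfies

$$R_T(u)\le\tilde O\left(1+\sqrt T\,\|u-\overline w_T\|+\sqrt{\sum_{t=1}^T\|w_t-\overline w_T\|^2}\right),\tag{1}$$

which yields polylogarithmic regret on many stochastic problems. Later work sharpened the logarithms and simplified the updates [3, 4], but kept both the bias term and the variance term. In [2] the variance term is attributed to errors in estimating $\overline w_T$. Yet the algorithm produces $\overline w_T$ itself. Could a better algorithm steer its own average and pay only the bias?

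The bias vanishes at $u=\overline w_T$, so the question concerns the *self-regret*

$$S_T=R_T(\overline w_T).$$

For linear losses, $S_T/T$ is the empirical covariance of gradients and iterates. Up to sign, this is a standard measure of a fund manager's timing [5]. We know of no earlier worst-case study of it. The closest work, by Even-Dar, Kearns, Mansour and Wortman [6], treats a *fixed* average of experts. For a restricted class of algorithms they show that the product of regret and regret to that average is $\Omega(T)$. They then escape this barrier, obtaining constant regret to the average together with $\tilde O(\sqrt T)$ regret.

For one's own average we show that the product barrier binds every algorithm, and we characterize the attainable bounds without a variance term. Standard tools miss the matching upper bound by a logarithm: adding $\frac\epsilon2\|w\|^2$ to each loss and applying [7] gives $O(\epsilon^{-1}\log T)+\epsilon T\|u-\overline w_T\|$. We remove the logarithm.

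Our main result concerns algorithms that run forever and have vanishing average regret. For *any* such algorithm, a rate against the single point $\overline w_T$ implies a rate against all of $W$. For example, self-regret $O(\sqrt T)$ implies regret $O(T^{2/3})$, and implies nothing better.

Section 2 outlines the arguments. Section 3 presents the algorithm and the matching lower bound. Section 4 proves that self-regret controls regret, and Section 5 gives examples showing that this control is sharp. Section 6 lists open problems.

## 2 Overview of Approach

Unless stated otherwise, $W$ is a compact convex subset of a Hilbert space with diameter 1, and the subgradients $g_t\in\partial\ell_t(w_t)$ satisfy $\|g_t\|\le1$. Other values follow by rescaling. Algorithms are deterministic. We abbreviate $g_{1:t}=\sum_{s\le t}g_s$, and similarly for other sequences. We fix $u_0,u_1\in W$ at distance 1 and put $e=u_1-u_0$, so that $e\cdot(w-u_0)\in[0,1]$ on $W$.

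By default $\overline w_T=w_{1:T}/T$, whereas [2] weights $w_t$ by $\|g_t\|$. Our algorithm handles both choices. Our impossibility results, Theorem 3 and Corollary 8, use only unit gradients, for which the two averages agree.

The algorithm starts from the identity

$$\sum_{t=1}^Tg_t\cdot(w_t-u)=\sum_{t=1}^T(g_t+p)\cdot(w_t-u)+Tp\cdot(u-\overline w_T).$$

It therefore suffices to exhibit, in hindsight, a *tilt* $p$ with $\|p\|\le\epsilon$ for which the tilted regret is bounded. We play the leader for the current tilt. When the next gradient arrives, we shift the tilt by $O(1/t)$ so that the point just played is still the leader. A barrier keeps the tilt in the $\epsilon$-ball, and the gradual weakening of the barrier pays for its curvature.

For the main result, consider plays $x_t\in[0,1]$ and losses $y_tx$. For every level $\delta$,

$$S_T=\sum_{t=1}^T(x_t-\delta)(y_t-\delta)-T(\overline x_T-\delta)(\overline y_T-\delta).$$

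An adversary can keep the first sum from decreasing. As long as that sum exceeds the allowed self-regret, $(\overline x_T,\overline y_T)$ cannot leave the quadrant above $(\delta,\delta)$. When the allowance grows, the adversary restores its lead by lowering $\delta$ slightly. If the reductions add up to less than the initial level, the regret stays linear forever. So an algorithm with vanishing average regret must never enter this trap, and that restriction is a finite-time regret bound.

## 3 TILTMOMENTUM

In this section let $a_t\in[\|g_t\|,1]$ be arbitrary weights, and put $\tau_t=a_{1:t}$ and $\overline w_t=\sum_{s\le t}a_sw_s/\tau_t$. Given $\epsilon\in(0,1]$, define

$$\varphi_\tau(p)=\frac{15000}{\tau}\left(\epsilon-\frac{\|p\|^2}{\epsilon}\right)^{-3}\quad\text{for }\|p\|<\epsilon,$$

and $\varphi_\tau(p)=\infty$ otherwise. This function is closed and strongly convex, so its Fenchel conjugate $\varphi_\tau^\star$ is differentiable. The point $p=\nabla\varphi_\tau^\star(\zeta)$ minimizes $\varphi_\tau(p)-p\cdot\zeta$ and satisfies $\nabla\varphi_\tau(p)=\zeta$.

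Following [2], we use Follow-the-Regularized-Leader (FTRL) with a regularizer centered at $\overline w_t$. Only the regularizer and a short initial phase differ.

**Algorithm 1** TILTMOMENTUM

> **Initialize:** any $w_1\in W$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Play $w_t$, receive $g_t$, and update $\tau_t$ and $\overline w_t$.
> 2. If $\tau_t<400/\epsilon^2$, let $w_{t+1}$ be the projection of $w_t-\frac{\epsilon}{20}g_t$ onto $W$.
> 3. Otherwise, let $w_{t+1}\in\operatorname{argmin}_{w\in W}\left[g_{1:t}\cdot w+\varphi^\star_{\tau_t}\big(\tau_t(w-\overline w_t)\big)\right]$.

### 3.1 Regret Analysis

We need one property of the barrier, proved in Appendix B.

**Lemma 1.** *Suppose $\tau\ge400/\epsilon^2$, $a\in[0,1]$, $\|p\|<\epsilon$, $\|\nabla\varphi_\tau(p)\|\le\tau$ and $\|p'-p\|\le2a/(\tau+a)$. Then $\|p'\|<\epsilon$ and*

$$\varphi_{\tau+a}(p')\le\varphi_\tau(p)+\nabla\varphi_\tau(p)\cdot(p'-p).$$

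**Theorem 2.** *For all $T$ and all $u\in W$,* TILTMOMENTUM *guarantees*

$$R_T(u)\le\sum_{t=1}^Tg_t\cdot(w_t-u)\le\frac{60}{\epsilon}+\epsilon\,\tau_T\|u-\overline w_T\|.$$

*Proof.* Let $t_0$ be the first round with $\tau_{t_0}\ge400/\epsilon^2$. For $T\le t_0$ we have $\sum_t\|g_t\|^2\le\tau_T\le401/\epsilon^2$, so Lemma 11 bounds the middle sum by $21/\epsilon$.

For $t\ge t_0$ we construct $p_t$ with $\|p_t\|<\epsilon$ such that

$$\sum_{s=1}^t(g_s+a_sp_t)\cdot(w_s-u)+\varphi_{\tau_t}(p_t)\le\frac{60}\epsilon\qquad\text{for all }u\in W.\tag{2}$$

Since $\varphi_{\tau_t}\ge0$, this proves the theorem. We may take $p_{t_0}=0$, because $\varphi_{\tau_{t_0}}(0)\le37.5/\epsilon$.

Assume (2) at time $t$. Write $w=w_{t+1}$, $\zeta=\tau_t(w-\overline w_t)$ and $p=\nabla\varphi^\star_{\tau_t}(\zeta)$. By first-order optimality, $w$ minimizes $(g_{1:t}+\tau_tp)\cdot u$ over $u\in W$. Define

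$$p_{t+1}=\frac{\tau_tp-g_{t+1}}{\tau_{t+1}},\qquad\text{so that}\qquad g_{1:t+1}+\tau_{t+1}p_{t+1}=g_{1:t}+\tau_tp.$$

The left side of (2) at time $t+1$ is therefore largest at $u=w$. There it equals

$$A-p_{t+1}\cdot\zeta+\varphi_{\tau_{t+1}}(p_{t+1}),\qquad\text{where }A=\sum_{s\le t}g_s\cdot(w_s-w).$$

Now $\|\zeta\|\le\tau_t$ and $\|p_{t+1}-p\|=\|a_{t+1}p+g_{t+1}\|/\tau_{t+1}\le2a_{t+1}/\tau_{t+1}$. Lemma 1 gives $\|p_{t+1}\|<\epsilon$ and bounds the last expression by $A-p\cdot\zeta+\varphi_{\tau_t}(p)$. By the minimizing property of $p$, this is at most $A-p_t\cdot\zeta+\varphi_{\tau_t}(p_t)$. That is the left side of (2) at time $t$ with $u=w$. $\square$

In particular, the self-regret never exceeds $60/\epsilon$.

### 3.2 All Bounds without a Variance Term

Theorem 2 cannot be improved by more than a constant, even if the horizon is known and the bias may enter through an arbitrary function. The derivative identity in the proof is the one behind fingerprinting lower bounds in differential privacy [8].

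**Theorem 3.** *Fix $T$ and a nondecreasing $\Phi:[0,1]\to[1,\infty)$. If some algorithm guarantees $R_T(u)\le\Phi(\|u-\overline w_T\|)$ for all $u$ and all losses, then*

$$\Phi(0)\,\Phi(r)\ge\frac{rT}{43}\qquad\text{for all }r\in[0,1].$$

*Conversely, if $\Phi(0)\Phi(r)\ge rT$ for all $r$, then the bound $61\,\Phi(\|u-\overline w_T\|)$ is attainable.*

*Proof.* The converse is Theorem 2 with $\epsilon=1/\Phi(0)$.

For the lower bound, fix $r>0$ and put $\nu_0=8\Phi(r)/(rT)$. If $\nu_0>1/2$, the claim follows from $\Phi(0)\ge1$. Assume $\nu_0\le1/2$.

Use the losses $\gamma_t\,e\cdot w$, where the $\gamma_t$ are independent signs with mean $\nu$. Let $\overline x=e\cdot(\overline w_T-u_0)$ and $h(\nu)=\mathbb E_\nu[\overline x]$, a polynomial in $\nu$. Differentiating the product measure gives $(1-\nu^2)h'(\nu)=\mathbb E_\nu[(\gamma_{1:T}-\nu T)\overline x]$. Since $\gamma_t$ is independent of $w_t$,

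$$\mathbb E_\nu[R_T(u_0)]=\nu Th(\nu),\qquad\mathbb E_\nu[S_T]=-(1-\nu^2)h'(\nu).\tag{3}$$

Apply the guarantee to $u=(1-r)\overline w_T+ru_0$ and take expectations:

$$r\nu Th(\nu)-(1-r)(1-\nu^2)h'(\nu)\le\Phi(r)=\frac{r\nu_0T}{8}.\tag{4}$$

We claim that $h(\nu_0)\le1/4$. By (4), $h'(\nu)>0$ wherever $\nu\ge\nu_0$ and $h(\nu)>1/4$. So $h(\nu_0)>1/4$ would imply $h(1)>1/4$, which contradicts (4) at $\nu=1$.

The same argument with $u_1$ gives $h(-\nu_0)\ge3/4$. Hence $-h'(\nu)\ge1/(4\nu_0)$ for some $|\nu|\le1/2$. By (3),

$$\Phi(0)\ge\frac{3}{16\nu_0}=\frac{3rT}{128\,\Phi(r)}.\qquad\square$$

Thus the bias term in (1) must be accompanied by an additive $\tilde\Omega(\sqrt T)$ if the variance term is deleted.

When the expected loss has a quadratic lower bound, fast rates follow from inequalities such as

$$R_T(u)\le\frac{1+\ln T}{4\mu}+\mu\sum_{t=1}^T\|w_t-u\|^2,$$

which gradient descent with steps $1/(2\mu t)$ satisfies. Keeping only the bias part of the last sum turns the logarithm into a power.

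**Corollary 4.** *Let $T^{-1/2}\le\mu\le1$. The least $S\ge1$ for which $R_T(u)\le S+\mu T\|u-\overline w_T\|^2$ is attainable is $\Theta((T/\mu)^{1/3})$.*

*Proof.* For the upper bound, take $\epsilon=(\mu/T)^{1/3}$ and use $\epsilon Tr\le\mu Tr^2+\epsilon^2T/(4\mu)$. For the lower bound, if $S\le\mu T$, then Theorem 3 at $r=\sqrt{S/(\mu T)}$ gives $S^3\ge T/(86^2\mu)$. Otherwise $S>\mu T\ge(T/\mu)^{1/3}$. $\square$

## 4 Self-Regret Controls Regret

With a known horizon, Theorem 2 gives, for example, self-regret $O(T^{1/4})$ and regret $O(T^{3/4})$. One might expect a doubling trick to remove the need to know $T$. We now show that no method can.

The argument needs no geometry. Let $W$ be any convex set. Let $\mathcal L$ be a convex class of convex functions on $W$ such that $0\in\mathcal L$ and $\sup\ell-\inf\ell\le1$ for all $\ell\in\mathcal L$. Bounded linear, Lipschitz and exp-concave losses all give examples. The algorithm may observe each loss in full.

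**Definition 5.** *An algorithm is* consistent *if $\limsup_TR_T/T\le0$ on every infinite sequence of losses in $\mathcal L$.*

This is Hannan consistency. It requires no rate and no uniformity over sequences. We write

$$E_t=R_t-S_t=\ell_{1:t}(\overline w_t)-\inf\ell_{1:t}\in[0,t].$$

**Theorem 6.** *Suppose a consistent algorithm satisfies $S_T\le\sigma(T)$ on all sequences and for all $T\ge t$, where $\sigma$ is positive and nondecreasing. Let $N\ge t$ be an integer for which*

$$D(N)=\sum_{k=0}^\infty\sqrt{\frac{\sigma(2^{k+1}N)}{2^kN}}$$

*is finite. Then on every sequence*

$$R_t\le\sigma(N)+2D(N)\sqrt{tE_t}.$$

*Proof.* Suppose the bound fails on $\ell_1,\dots,\ell_t$. Put $m=\sqrt{E_t/t}$ and choose $\delta_0>D(N)$ with

$$R_t>\sigma(N)+2\delta_0tm.\tag{5}$$

Since $R_t=S_t+E_t\le\sigma(N)+tm^2$, we have $m>\delta_0$. We extend the sequence so that the regret grows linearly.

*Reduction to two scalars.* Let $f=\ell_{1:t}/t\in\mathcal L$ and $x(w)=(f(w)-\inf f)/m$. The function $x$ is convex, and $x(\overline w_t)=m$. For $s>t$ we play $\ell_s=\gamma_sf$ with $\gamma_s\in\{0,1\}$. Set $x_s=x(w_s)$ and $y_s=m\gamma_s$. For $T\ge t$ define

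$$X_T=tm+\sum_{s=t+1}^Tx_s,\qquad Y_T=tm+\sum_{s=t+1}^Ty_s,\qquad A_T=R_t+\sum_{s=t+1}^Tx_sy_s.$$

The cumulative loss function is $(Y_T/m)f$, and the algorithm's total loss is $A_T+(Y_T/m)\inf f$. Hence $S_T=A_T-Y_T\,x(\overline w_T)$, and $R_T=A_T$ because $Y_T>0$. Jensen's inequality gives $x(\overline w_T)\le X_T/T$.

Define $H_T(\delta)=A_T-\delta(X_T+Y_T)+T\delta^2$. Then for every $\delta$,

$$S_T\ge A_T-\frac{X_TY_T}{T}=H_T(\delta)-\frac{(X_T-T\delta)(Y_T-T\delta)}{T}.\tag{6}$$

Say that the game is *above level $\delta$* at time $T$ if $X_T>T\delta$ and $Y_T>T\delta$.

*Holding a level.* Suppose the game is above level $\delta\in[0,m]$ at time $T$, and $H_T(\delta)>\sigma(T+1)$. Play $\gamma_{T+1}=1$ if $x_{T+1}\ge\delta$, and $\gamma_{T+1}=0$ otherwise. Then $\Delta_x=x_{T+1}-\delta$ and $\Delta_y=y_{T+1}-\delta$ have nonnegative product, so

$$H_{T+1}(\delta)=H_T(\delta)+\Delta_x\Delta_y\ge H_T(\delta).$$

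We claim that the game remains above level $\delta$. Let $P=X_{T+1}-(T+1)\delta$ and $Q=Y_{T+1}-(T+1)\delta$, and note that $P>\Delta_x$ and $Q>\Delta_y$. If $P$ and $Q$ are not both positive, then either $PQ\le0$ or both are negative. In each case $PQ\le\Delta_x\Delta_y$. Then (6) gives $S_{T+1}\ge H_T(\delta)>\sigma(T+1)$, which is impossible.

*Lowering a level.* If the game is above level $\delta$ and $b\ge0$, then it is above level $\delta-b$, and

$$H_T(\delta-b)=H_T(\delta)+b(X_T+Y_T-2T\delta)+Tb^2\ge H_T(\delta)+Tb^2.\tag{7}$$

*The continuation.* At time $t$ the game is above level $\delta_0$, and $H_t(\delta_0)>\sigma(N)$ by (5). Hold this level until time $N$. At time $2^kN$, for $k=0,1,\dots$, lower the level by

$$b_k=\sqrt{\sigma(2^{k+1}N)/(2^kN)}.$$

By (7), the value of $H$ at the new level exceeds $\sigma(2^{k+1}N)$. We can therefore hold that level until time $2^{k+1}N$.

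All levels lie in $[\delta_0-D(N),\,m]$. Applying (7) with $b$ equal to the current level gives

$$R_T=H_T(0)\ge T(\delta_0-D(N))^2\qquad\text{for all }T\ge t,$$

contradicting consistency. $\square$

**Corollary 7.** *Suppose a consistent algorithm has worst-case self-regret $O(T^\beta)$, where $0\le\beta<1$. Then its worst-case regret is $O(T^{2\beta/(1+\beta)})$. If its worst-case self-regret is $O(\log^aT)$ for some $a\ge0$, then so is its worst-case regret.*

*Proof.* In the first case $D(N)=O(N^{(\beta-1)/2})$. Use $E_t\le t$ and take $N=\lceil t^{2/(1+\beta)}\rceil$. In the second case $D(N)=O(\sqrt{\log^a(N)/N})$, and we take $N=t^2$. $\square$

Returning to the setting of Section 2, we obtain the promised lower bound.

**Corollary 8.** *Suppose an algorithm is consistent on sequences of the two losses $\pm e\cdot w$. Then for infinitely many $T$, some such sequence has $S_T>\sqrt T/1300$.*

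*Proof.* We first check that Theorem 6 holds when only these two losses are available. In its proof we then have $f(w)=\theta\,e\cdot w$ with $0<|\theta|\le1$. Replace the multipliers $1$ and $0$ by $1/|\theta|$ and $-1/|\theta|$. We still have $\Delta_x\Delta_y\ge0$. Since $x$ is affine, (6) holds with equality for either sign of $Y_T$. The identity $R_T=A_T$ is used only when the game is above a positive level, where $Y_T>0$. The rest of the proof is unchanged.

Suppose now that $S_T\le c\sqrt T$ on all sequences for all $T\ge t$. Summing the geometric series gives $tD(t)^2\le56c\sqrt t$. Use the losses $\xi_s\,e\cdot w$ with independent uniform signs $\xi_s$, and let $\mathcal R=\mathbb E[R_t]$. Then

$$\mathcal R=\tfrac12\mathbb E|\xi_{1:t}|\ge\sqrt{t/8},\qquad\mathbb E[E_t]\le\mathbb E|\xi_{1:t}|=2\mathcal R,$$

where the first inequality is Khintchine's. Theorem 6 with $N=t$ and Jensen's inequality give

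$$\mathcal R\le c\sqrt t+2D(t)\sqrt{2t\mathcal R}\le c\sqrt t+\frac{\mathcal R}2+4tD(t)^2.$$

Thus $\mathcal R\le450c\sqrt t$, which forces $c>1/1300$. $\square$

For linear losses, both corollaries extend to the expected regret and expected self-regret of randomized algorithms on fixed sequences. It suffices to replace each iterate by its expectation.

## 5 Examples with Small Self-Regret and Large Regret

We show that the gap between the two exponents in Corollary 7 is real, and that the series defining $D$ must converge for any rate to follow. Both examples are FTRL algorithms for 1-Lipschitz convex losses on $W=[0,1]$:

$$w_t=\operatorname{argmin}_{u\in[0,1]}\ g_{1:t-1}u+\psi_t(u).$$

By Corollary 8, only exponents $\beta\ge1/2$ can occur for these losses.

**Proposition 9.** *For every $\beta\in[1/2,1)$ there is a consistent algorithm with $S_T\le\frac52T^\beta$ on all sequences such that, for every $n$, some sequence has $R_{2n}\ge\frac12n^{2\beta/(1+\beta)}$.*

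*Proof.* Take

$$\psi_t(u)=\left(\frac{w_{1:t-1}}{u}\right)^\beta+\sqrt t\,(1-u)^2,$$

omitting the first term when $t=1$. These regularizers are nonnegative, increase with $t$, and are $2\sqrt t$-strongly convex. Lemma 12 gives

$$R_T(u)\le\left(\frac{T\overline w_T}{u}\right)^\beta+\frac32\sqrt T\qquad\text{for }u>0.$$

Setting $u=\overline w_T$ bounds the self-regret. For any $\kappa\in(0,1]$, every comparator is within $\kappa$ of $[\kappa,1]$. Hence $R_T\le\kappa T+(T/\kappa)^\beta+\frac32\sqrt T$, and the algorithm is consistent.

Now play the loss $0$ for $n$ rounds, and then the loss $\ell(w)=w$ for $n$ rounds. The first $n$ iterates equal 1. For $n<t\le2n$, either $w_t=1$, or stationarity gives

$$n\ge g_{1:t-1}\ge\beta\,(w_{1:t-1})^\beta\,w_t^{-1-\beta}\ge\beta n^\beta w_t^{-1-\beta}.$$

In both cases $w_t\ge\frac12n^{(\beta-1)/(1+\beta)}$. Summing over these $n$ rounds gives the stated lower bound on $R_{2n}(0)$. $\square$

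The second example is smooth fictitious play [9] with a slowly vanishing temperature. Adding a decaying quadratic to the losses is also the device of [10].

**Proposition 10.** *Suppose $\sigma(1)\ge1$ and $\sigma(T)/\sqrt T$ is nondecreasing. Let $J=\sum_T\sqrt{\sigma(T)}\,T^{-3/2}$.*

1. *If $J<\infty$, then $D(T)\to0$, and every consistent algorithm with $S_T\le\sigma(T)$ for all $T$ satisfies $R_T\le T\,(D(T)^2+2D(T))$.*
2. *If $J=\infty$, then for every positive $\rho(T)=o(T)$ there is a consistent algorithm with $S_T\le101\,\sigma(T)$ whose worst-case regret is at least $\rho(T)$ for all large $T$.*

*Proof.* The $k$th term of $D(N)$ is at most four times the part of $J$ with $2^{k+1}N\le T<2^{k+2}N$. Also $\sigma(T)\le TD(T)^2$. Part 1 follows from Theorem 6 with $N=t$.

For part 2, let

$$r_t=\min\left\{1,\ \sup_{s\ge t}\max\left(s^{-1/4},\,2\sqrt{\rho(s)/s}\right)\right\},$$

which is nonincreasing and tends to zero. Define

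$$q_1=1,\qquad q_{t+1}=\max\left(r_{t+1},\ q_t-\sqrt{\sigma(t)}\,t^{-3/2}\right).$$

Then $q_t$ is nonincreasing and $q_t\ge r_t$. Since $J=\infty$, we also have $q_t\to0$.

Take $\psi_t(u)=\lambda_tu^2/2$ with $\lambda_t=\sum_{s\le t}q_s^2\ge\sqrt t$. Lemma 12 gives

$$R_T(u)\le\sqrt T+\frac12\sum_{t=1}^Tq_t^2(u^2-w_t^2).$$

The right side is $o(T)$, so the algorithm is consistent.

Put $u=\overline w_T$ and $z_t=u-w_t$, so that $z_{1:T}=0$. Then

$$\frac12\sum_tq_t^2(u^2-w_t^2)=\sum_t\left[(q_t^2-q_T^2)uz_t-\frac{q_t^2z_t^2}2\right]\le\sum_t\frac{(q_t^2-q_T^2)^2}{2q_t^2}\le2\sum_t(q_t-q_T)^2.$$

The monotonicity assumption on $\sigma$ gives

$$q_t-q_T\le\sqrt{\sigma(T)}\,T^{-1/4}\sum_{s\ge t}s^{-5/4}\le5\sqrt{\sigma(T)}\,(Tt)^{-1/4}.$$

Therefore $S_T\le\sqrt T+100\,\sigma(T)\le101\,\sigma(T)$.

Finally, play $\ell(w)=-q_T^2w/2$ for $T$ rounds. Since $\lambda_t\ge tq_T^2$, every iterate is at most $1/2$. Hence $R_T(1)\ge Tq_T^2/4$, which is at least $\rho(T)$ for large $T$. $\square$

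For a consistent algorithm, then, self-regret $O(T/\log^aT)$ with $a>2$ forces regret $O(T/\log^{a/2-1}T)$. At $a=2$ it is compatible with arbitrarily slow convergence, as part 2 shows with $\sigma(T)=16T/(4+\ln T)^2$.

## 6 Conclusions and Open Problems

The variance term in (1) cannot be removed by estimating the average more accurately. Bounds without it are attainable, up to constants, exactly when $\Phi(0)\Phi(r)\gtrsim rT$, and TILTMOMENTUM attains all of them. Tolerating average regret $\epsilon$ allows self-regret $O(1/\epsilon)$ forever. Insisting on consistency raises self-regret to order $\sqrt T$, and makes regret against one's own average control regret against everything else.

Several questions remain. We proved Theorem 6 sharp for powers and for the integral test, but not for every $\sigma$. Corollary 8 holds for infinitely many horizons, and we do not know whether it holds for all large ones. TILTMOMENTUM needs a Lipschitz bound, unlike the algorithm of [2], and it would be good to remove that requirement. Finally, one can ask which other summaries of a trajectory, such as its median, have the same controlling property as the mean.

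## A Theorems from Literature

Both statements are standard; see [11].

**Lemma 11.** *Projected gradient descent with constant step $\eta$ on a convex set of diameter 1 satisfies*

$$\sum_{t=1}^Tg_t\cdot(w_t-u)\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2.$$

**Lemma 12.** *Let $\psi_0=0$, let $\psi_t$ be $\mu_t$-strongly convex, and let $w_t$ minimize $g_{1:t-1}\cdot u+\psi_t(u)$ over $W$. Then*

$$\sum_{t=1}^Tg_t\cdot(w_t-u)\le\psi_T(u)-\sum_{t=1}^T(\psi_t-\psi_{t-1})(w_t)+\sum_{t=1}^T\frac{\|g_t\|^2}{2\mu_t}.$$

*Proof.* Let $G_t(u)=g_{1:t}\cdot u+\psi_t(u)$. By strong convexity, $G_t(u)\ge G_t(w_t)+g_t\cdot(u-w_t)+\frac{\mu_t}2\|u-w_t\|^2$. Hence

$$\min G_t\ge\min G_{t-1}+g_t\cdot w_t+(\psi_t-\psi_{t-1})(w_t)-\frac{\|g_t\|^2}{2\mu_t}.$$

Sum over $t$ and use $G_T(u)\ge\min G_T$. $\square$

## B Proof of Lemma 1

Write $K=15000$, $d(q)=\epsilon-\|q\|^2/\epsilon$ and $d=d(p)$. Then $\varphi_\tau(q)=K\,d(q)^{-3}/\tau$ and $\nabla\varphi_\tau(p)=6Kp/(\tau\epsilon d^4)$.

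If $\|p\|\le\epsilon/2$, then $\tau d^2\ge400\cdot\frac9{16}$. Otherwise the hypothesis $\|\nabla\varphi_\tau(p)\|\le\tau$ gives $\tau^2d^4\ge3K$. In both cases

$$\tau d^2\ge200.$$

Since $\tau\ge400$, it follows that $\tau d\ge280$, and so $\|p'-p\|\le2/\tau\le d/140$. As $d\le2(\epsilon-\|p\|)$, the segment from $p$ to $p'$ lies in the open $\epsilon$-ball. The function $d(\cdot)$ is 2-Lipschitz there, so it stays within $d/70$ of $d$ along the segment.

At any point $q$ of the segment, the Hessian of $d(\cdot)^{-3}$ has norm at most

$$48\,d(q)^{-5}+\frac6\epsilon\,d(q)^{-4}\le54\,d(q)^{-5}\le60\,d^{-5}.$$

Put $M=Ka/(\tau(\tau+a)d^3)$. Taylor's theorem gives

$$\varphi_\tau(p')-\varphi_\tau(p)-\nabla\varphi_\tau(p)\cdot(p'-p)\le\frac{30K}{\tau d^5}\cdot\frac{4a^2}{(\tau+a)^2}\le\frac{120}{\tau d^2}\,M\le0.6\,M.$$

On the other hand,

$$\varphi_\tau(p')-\varphi_{\tau+a}(p')=\frac{Ka}{\tau(\tau+a)\,d(p')^3}\ge\left(\frac{70}{71}\right)^3M\ge0.9\,M.$$

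Subtracting the second inequality from the first proves the lemma. $\square$
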